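# Generalized Regression Neural Networks for Rapidly Oscillating Nonstationarities Given by Unknown Formulas

Claude

*Autonomous unpublished manuscript*

***Abstract*—Generalized regression neural networks (GRNN) can track a plant $\alpha_n\phi(\omega_nx-\lambda_n)+\beta_n$ when the four sequences vary slowly. For $\alpha_n=\cos n^\tau$, the known range is $\tau<1$. We ask whether slowness is needed when the sequences are *elementary*, i.e., built in an unknown way from constants, powers of $n$ and $\log n$ by sums, products and sines, nested to any depth. For i.i.d. inputs and independent noise of finite variance, we obtain four results. 1) One network tracks every bounded elementary drift of a Hölder function $\phi$, with probability one at almost every input. 2) For a positive Hölder input density, $\phi$ of smoothness $r$, and power bounds on the drift that keep $\omega_n$ away from zero, we find the optimal exponent of convergence. For bounded drifts it is the stationary exponent $r/(2r+p)$ in dimension $p$, however fast they oscillate. 3) Under Gaussian noise, no estimate linear in the outputs tracks all sequences $\cos(cn^\tau)$ for any $\tau\ge1$. 4) If division or exponentials are admitted in the formulas, no estimate tracks them all.**

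***Index Terms*—Arithmetic progressions, generalized regression neural networks (GRNN), optimal speed of convergence, Parzen kernel, time-varying environment.**

## I. Introduction

The GRNN of Specht [17] is the network form of the Nadaraya–Watson estimate. In a stationary environment, the best speed of estimating an $r$ times differentiable regression of $p$ variables is $n^{-r/(2r+p)}$ [18]. Rutkowski [16] extended the GRNN to plants

$$Y_n=\phi_n^*(X_n)+Z_n. \tag{1}$$

He treated multiplicative, additive, "scale change" and "movable argument" nonstationarities, which combine into

$$\phi_n^*(x)=\alpha_n\phi(\omega_nx-\lambda_n)+\beta_n. \tag{2}$$

Neither $\phi$ nor the *drift* $\theta=(\alpha_n,\beta_n,\omega_n,\lambda_n)_{n\ge1}$ is known. An estimate *tracks* the plant at $x$ if $\hat\phi_n(x)-\phi_n^*(x)\to0$.

The examples of drift in [16] are formulas such as $cn^t$, $c\cos n^\tau$ and $cn^t\cos n^\tau$, and each comes with a restriction on its exponents. The convergence conditions, however, use only the size of a sequence and of its increments. We ask whether a drift can be tracked simply because it obeys *some* formula of this kind, even when its consecutive values look unrelated.

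Three lines of earlier work bear on this question.

a) *Forgetting old data.* The networks of [16] and [5], smoothing in time [22], and weighted risk minimization [2] rely on the recent past resembling the present.

b) *Structured change.* The idea that structure can replace small change appears, for classification, in [1].

c) *Recovery of oscillating signals.* Adaptive filters estimate scalar signals that are locally close to solutions of an unknown linear recurrence [10], [14]. Almost periodic and polynomial phase signals can be recovered from an infinite noisy record [12].

The results in c) are the closest to ours. They do not cover nested oscillations such as $\sin(n^5\cos n^{3/2})$, or oscillations inside the argument of an unknown function.

Fitting a formula to the data does not by itself solve the problem. A good fit controls the average error over the past, whereas two formulas might nearly agree in the past and differ now. Theorem 7 shows that this happens as soon as division is allowed.

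The contributions are the following.

1) We show that elementary sequences are almost polynomial along suitable arithmetic progressions ending at the present time (Theorem 1).
2) We construct a simple GRNN that tracks all bounded elementary drifts of a Hölder function (Theorem 2).
3) Under Conditions A–C of Section IV, which allow growing drifts, we determine the optimal exponent of convergence for (2) (Theorems 3–5).
4) We show that nonlinearity in the outputs is necessary, and that division and exponentials cannot be admitted (Theorems 6 and 7).

Sections II and III introduce elementary sequences and the first network. Sections IV–VI develop the second network and its speed of convergence. Section VII compares particular cases with [16], and Section VIII gives the negative results. All proofs are collected in the Appendix.

Throughout, the inputs $X_n\in\mathbb R^p$ are i.i.d. The noise $Z_n$ is i.i.d. and independent of the inputs, with mean zero and variance $\sigma_z^2<\infty$. We write $|\cdot|$ for the maximum norm, $Q=[-1,1]^p$, and $[y]_V=\max(-V,\min(y,V))$.

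## II. Elementary Nonstationarities

*Definition 1:* A *formula of size $k$* is a list of at most $k$ real sequences. Each entry is one of the following:

i) a constant $c$, a power $n^t$, or $\log n$, where $|c|,|t|\le k$;

ii) the sum or product of two earlier entries;

iii) the sine of an earlier entry.

The numbers $c$ and $t$ are the *parameters*. A vector sequence is *elementary* if its coordinates are entries of some formula.

*Example 1:* All the sequences (a)–(f) of [16, Sec. X] are elementary, for all values of their constants. So is

$$\cos\big(n^{7}\sin(n^{\sqrt2}\log n)\big)+\sin\big(n^{3}\cos(n^{2}\sin n)\big).$$

Induction on the entries gives a constant $b=b(k)$ with the following property. For $n\ge2$, every entry $u$ of a formula of size $k$ and every parameter $z$ satisfy

$$|u_m|\le n^b,\qquad |\partial u_m/\partial z|\le n^b,\qquad m\le n. \tag{3}$$

Both networks rest on the next theorem.

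*Theorem 1:* Let $k\ge1$, $B>0$ and $0<\varepsilon\le1/4$. There exist $d$, $n_0$ and $\delta\in(0,\varepsilon]$, depending only on $k,B,\varepsilon$, with the following property. For every formula of size $k$, every $n\ge n_0$ and every positive integer $s\le n^{1-2\varepsilon}$, there is a positive integer $q\le n^{\varepsilon-\delta}$ such that each entry $u$ satisfies

$$|u_{n-jqs}-P_u(j)|\le n^{-B},\qquad j=0,1,\dots,\lfloor n^\delta\rfloor \tag{4}$$

for some polynomial $P_u$ of degree at most $d$.

Passing to a progression on which a polynomial phase is nearly constant is a standard device in additive combinatorics (see, e.g., [8]). Here it is iterated through the layers of a formula. Yarotsky [21] found exact algebraic constraints along progressions for networks with one transcendental layer. He also showed that nested sines with unrestricted parameters can approximately fit any finite data set.

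## III. The Stroboscopic GRNN

The first network looks at the plant every $q$ steps and searches for a value of $q$ at which the plant appears to stand still. Put

$$L_n=\lceil\log^4n\rceil,\quad h_n=(\log n)^{-1/p},\quad V_n=\sqrt{\log n},\quad \Delta_n=1/\log\log n.$$

For $qL_n<n$, define a Parzen-kernel GRNN with clipped outputs by

$$G_n(x;q)=\frac{\sum_{j=1}^{L_n}[Y_{n-jq}]_{V_n}\mathbf 1\{|X_{n-jq}-x|\le h_n\}}{\sum_{j=1}^{L_n}\mathbf 1\{|X_{n-jq}-x|\le h_n\}}, \tag{5}$$

where $0/0=0$. Call a pair of positive integers $(q,M)$ with $qML_n<n$ *stable* if

$$|G_n(x;mq)-G_n(x;q)|\le\Delta_n,\qquad m=1,\dots,M.$$

Let $(\hat q,\hat M)$ be the stable pair with the largest $M$, with ties resolved by the smallest $q$. The output is

$$\hat\phi_n(x)=G_n(x;\hat q). \tag{6}$$

For fixed $p$, one evaluation takes $O(n)$ operations. No information about the plant is used.

*Theorem 2:* Let $\phi_n^*(x)=\Phi(x,u_n)$, where $u_n$ is a bounded elementary vector sequence and $\Phi$ is Hölder continuous on bounded sets. If

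$$\liminf_{h\to0}h^{-p}P(|X_1-x|\le h)>0, \tag{7}$$

then network (6) tracks the plant at $x$ with probability one.

For any input distribution, (7) holds at almost every $x$ with respect to that distribution [4]. The theorem covers (2) for every Hölder $\phi$ and every bounded elementary drift.

## IV. Problem Description for the Combined Nonstationarity

We now allow the drift to grow and ask for the best speed of convergence. Fix an integer $r\ge1$ and exponents $a\ge0$, $w\ge0$, $0<\nu\le1$.

i) *Condition A:* The function $\phi$ and its partial derivatives of order less than $r$ are bounded and Lipschitz on $\mathbb R^p$.

ii) *Condition B:* On $Q$, the inputs have a positive Hölder continuous density $f$. Their distribution outside $Q$ is arbitrary.

iii) *Condition C:* The drift is elementary and, for some $k$ and all $n\ge k$,

$$|\alpha_n|\le kn^a,\qquad k^{-1}n^w\le|\omega_n|\le kn^w, \tag{8}$$

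$$|\lambda_n-\lambda_m|\le kn^w\quad\text{for } n-\tfrac12n^\nu\le m\le n. \tag{9}$$

Inequality (9) says that the shift needs about $n^\nu$ steps to move by many times the width of the visible part of $\phi$. Within that range it may oscillate at any speed. The elementary sequence $\beta_n$ is unrestricted. Define

$$\kappa=\frac{r\nu-p(a+rw)}{2r+p}. \tag{10}$$

For $k\ge2$, let $\Theta_k$ be the set of drifts that are given by a formula of size $k$ and satisfy (8) and (9) with this $k$. Let $\mathcal P_k$ be the set of plants for which:

- the drift belongs to $\Theta_k$, and $\sigma_z\le k$;
- the bounds and Lipschitz constants in Condition A are at most $k$;
- on $Q$, $1/k\le f\le k$, and $|f(x)-f(y)|\le k|x-y|^{1/k}$ when $|x-y|\le1$.

These classes increase with $k$. Every plant satisfying A–C belongs to one of them.

## V. Kernel Functions for a Pair of Drifts

The main step is to predict the present from the past by one linear rule that is correct for two different drifts, whatever the function $\phi$.

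*Theorem 3:* Fix $k$ and $0<\varepsilon\le\nu/4$. There exist real numbers $c_1,\dots,c_J$, positive integers $j_1,\dots,j_J$ and constants $C,\delta,n_0>0$ with the following property. For all $\theta,\theta'\in\Theta_k$, $m\ge n_0$ and positive integers $s\le m^{\nu-2\varepsilon}$, there are a positive integer $q$ and affine maps $T_1,\dots,T_J$ such that

$$j_lq\le m^\varepsilon,\qquad \sup_{x\in Q}|T_lx-x|\le Cm^{-\delta}, \tag{11}$$

and

$$\sup_{x\in Q}\Big|\phi_m^*(x)-\sum_{l=1}^Jc_l\,\phi^*_{m-j_lqs}(T_lx)\Big|\le\frac Cm \tag{12}$$

for every plant in $\mathcal P_k$ whose drift is $\theta$ or $\theta'$.

Rule (12) plays the role of the reproducing filters of [10] and [14]. There, two filters can be combined by convolution. Here the drifts act on the argument by maps that do not commute. Along the progressions of Theorem 1, however, their iterated commutators are negligible, and we obtain (12) from Hall's theorem on group algebras [9].

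Let $K$ be a bounded kernel supported in $Q$, with integral one and vanishing moments of orders $1,\dots,r-1$. Put

$$h=n^{-(\nu+2a+2rw)/(2r+p)},\qquad N=\lfloor n^{\nu-3\varepsilon}\rfloor,\qquad R=\lceil n^{\nu-\varepsilon}\rceil.$$

Given $(\theta,\theta')$, $m\in[n/2,n]$ and $s\le N$, take $q_s$ and $T_{l,s}$ from Theorem 3. The kernel of the pair is

$$W_{m,i}(x,u)=\frac1{Nh^p}\sum_{s=1}^N\ \sum_{l:\ j_lq_ss=m-i}c_l\,K\Big(\frac{u-T_{l,s}x}{h}\Big). \tag{13}$$

It vanishes unless $m-R\le i<m$.

## VI. The Min–Max GRNN and Its Speed of Convergence

Assume $\kappa>0$, fix $k$ and $0<\varepsilon<\kappa/3$, and let $n$ be large. With $b$ from (3), put

$$\gamma=\kappa-3\varepsilon,\qquad \rho=\min\{\gamma,1/(9pk)\},\qquad H=\lceil(b+1+\gamma)/\rho\rceil.$$

For $\ell=0,\dots,H$, put

$$e_\ell=\max\{n^{b+1-\ell\rho},n^{-\gamma}\},\qquad Q_\ell=\Big(1-\frac{\ell}{kH}\Big)Q.$$

The network has three parts.

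a) *Density estimate.* Form a histogram on $Q$ from the first $\lfloor n/4\rfloor$ inputs, using $\lceil n^{1/(4p)}\rceil^p$ equal cubes. Let $\hat f$ be the maximum of this histogram and $1/k$.

b) *Unit for a pair of drifts.* The unit has $H$ layers. Start from $\hat\phi^{(0)}_m=0$. For $\ell=1,\dots,H$ and $n-(H-\ell)R\le m\le n$, set

$$\hat\phi_m^{(\ell)}(x)=\sum_{i=m-R}^{m-1}\left\{\int W_{m,i}(x,u)\hat\phi_i^{(\ell-1)}(u)\,du+\frac{W_{m,i}(x,X_i)}{\hat f(X_i)}\big[Y_i-\hat\phi_i^{(\ell-1)}(X_i)\big]_{V^{(\ell)}}\right\}, \tag{14}$$

where $V^{(\ell)}=(1+e_{\ell-1})n^{\gamma+\varepsilon}$. We evaluate (14) on a grid in $Q_\ell$ with mesh of order $n^{-a-w-1}$, and extend it to $Q_\ell$ by the nearest grid point. By (11), only arguments in $Q_{\ell-1}$ receive nonzero weight; terms of zero weight are omitted. Each layer smooths the residuals of the previous one, as in Tukey's twicing [20]. Denote the output $\hat\phi_n^{(H)}$ by $\hat\phi_n^{\theta,\theta'}$.

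c) *Output layer.* Choose a finite set $\Theta^{(n)}\subset\Theta_k$ that approximates every drift in $\Theta_k$ within $n^{-a-1}$ at all times up to $n$. Its size can be taken polynomial in $n$. Indeed, there are finitely many shapes of formula. For each shape, cut the parameter cube into cells of side at most $n^{-b-a-1}/k$, select a member of $\Theta_k$ from every cell containing one, and use (3). The output is

$$\hat\phi_n(x)=\min_{\theta\in\Theta^{(n)}}\ \max_{\theta'\in\Theta^{(n)}}\hat\phi_n^{\theta,\theta'}(x). \tag{15}$$

Combining estimates indexed by pairs of models is an idea taken from [7] and [11]. Note that (15) uses only observations made before time $n$.

*Theorem 4:* Let $\kappa>0$.

i) For all sufficiently large $n$, uniformly over $\mathcal P_k$, network (15) satisfies

$$P\Big(\sup_{|x|\le1-1/k}|\hat\phi_n(x)-\phi_n^*(x)|>n^{-\kappa+3\varepsilon}\Big)\le n^{-2}. \tag{16}$$

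ii) There is one estimate, depending only on $p,r,a,w,\nu$, such that for every plant satisfying A–C, every $\varepsilon>0$ and every compact set $Q'$ in the interior of $Q$,

$$\sup_{x\in Q'}|\hat\phi_n(x)-\phi_n^*(x)|=O(n^{-\kappa+\varepsilon})\quad\text{with probability one}. \tag{17}$$

The exponent is optimal, because the class contains a drift for which it cannot be improved even when that drift is known.

*Theorem 5:* Let the inputs be uniform on $Q$ and the noise standard normal. Consider the known drift

$$\alpha_n=n^a,\quad\beta_n=0,\quad\omega_n=n^w,\quad\lambda_n=(n^{1+w-\nu},0,\dots,0),$$

which satisfies Condition C. Put $\kappa_+=\max(\kappa,0)$. For every sequence of estimates based on the first $n$ observations, some $\phi$ satisfying Condition A has

$$\limsup_{n\to\infty}P\big(|\hat\phi_n(0)-\phi_n^*(0)|\ge\tfrac12n^{-\kappa_+}\big)>0.$$

Thus one estimate can track all plants satisfying A–C in the interior of $Q$ if and only if $r\nu>p(a+rw)$.

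## VII. Particular Types of Nonstationarity

*Example 2:* Let the drift be elementary, with $\alpha_n$, $\omega_n$, $1/\omega_n$ and $\lambda_n$ bounded. Then $a=w=0$ and $\nu=1$, so (17) holds with the stationary exponent $r/(2r+p)$. One such plant, for $p=1$, is

$$\phi_n^*(x)=\cos(n^{5/2})\,\phi\Big((2+\sin n^{\pi})x-\sin(n^4\cos n)\Big)+n^{10}\sin n^{3}.$$

Table I compares Theorem 4 with the widest ranges stated in [16, Secs. X–XII]. In each row the other sequences are constant. The smoothness assumptions of [16] depend on its kernel and differ from Condition A.

**TABLE I. Ranges of Exponents Ensuring Tracking**

| Nonstationarity | [16], in probability | [16], with probability one | Theorem 4, with probability one |
|---|---|---|---|
| $\alpha_n=\cos n^\tau$ | $\tau<1$ | $\tau<\frac12$ | all $\tau$ |
| $\alpha_n=n^t\cos n^\tau$ | $t<\frac13,\ t+\tau<1$ | $t<\frac16,\ t+\tau<\frac12$ | $t<r/p$, all $\tau$ |
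| $\beta_n=n^t\cos n^\tau$ | $t<\frac13,\ t+\tau<1$ | $t<\frac16,\ t+\tau<\frac12$ | all $t$ and $\tau$ |
| $\omega_n=n^t$ | $t<\frac1{p+1}$ | no range stated | $t<1/p$ |
| $\lambda_n=n^t$ | $t<1$ | no range stated | $t<1$ |

The last column is unchanged if $\omega_n$ is multiplied by an elementary sequence lying between two positive constants. It is also unchanged if a bounded elementary sequence is added to $\lambda_n$.

## VIII. Limits of Tracking

In this section the noise is standard normal, $x$ is fixed, and the plant is purely additive, $\phi_n^*\equiv\beta_n$.

For any choice of kernels and gains, the GRNN of [16] has the form

$$\hat\phi_n(x)=\sum_{i\le n}v_{ni}Y_i, \tag{18}$$

with weights that depend on the inputs but not on the outputs. For such estimates the restriction $\tau<1$ cannot be relaxed.

*Theorem 6:* Let $\tau\ge1$. For every estimate (18), the set of $c\in\mathbb R$ for which it tracks $\beta_n=\cos(cn^\tau)$ in probability has Lebesgue measure zero.

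Having finitely many parameters is not enough for tracking, even by a nonlinear estimate.

*Theorem 7:* For each of the bounded families

$$\beta_n(c)=\frac1{1+n^6\sin^2(\pi cn)}\qquad\text{and}\qquad\beta_n(c)=\cos(2^n\pi c), \tag{19}$$

no estimate tracks $\beta_n(c)$ in probability for all $c\in[0,1]$.

The first family has isolated spikes caused by good rational approximations to $c$. A similar mechanism produces the sparse generalized polynomials of [3].

## IX. Summary and Discussions

For elementary drifts, the frequency of oscillation is not in itself an obstacle to tracking. Under Conditions A–C, the optimal exponent depends only on smoothness, dimension and the three exponents $a,w,\nu$.

These results complement those of [16], which also apply to slow drifts obeying no formula. They are asymptotic, and no simulations are reported. The sample sizes required by the proofs grow very quickly with the size of the formula. Network (15) establishes what is attainable and is not proposed as a practical algorithm.

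Two cases remain outside our theorems. One is an unbounded scale that repeatedly comes close to zero. The other is an unbounded shift whose fast oscillations violate (9). It would also be useful to attain (17) at a cost comparable to that of (6).

## Appendix

The letter $C$ denotes positive constants independent of $n$ and $m$. In the proofs of Theorems 1, 3 and 4, constants and thresholds for "large $n$" are uniform over the stated classes.

*Lemma 1 (a case of [13, Cor. 1.2]):* For every $d$ there are $C_d,c_d>0$ such that, for all real $\vartheta_1,\dots,\vartheta_d$ and $y\ge2$, some positive integer $q\le y$ satisfies

$$\operatorname{dist}(\vartheta_iq^i,2\pi\mathbb Z)\le C_dy^{-c_d},\qquad i=1,\dots,d.$$

*Lemma 2:* Let $P$ be a polynomial of degree at most $d$ with $|P(j)|\le A$ for $j=0,\dots,L$, where $L\ge d\ge1$. Then the coefficients of $t\mapsto P(Lt)$ are bounded by $A$ times a constant depending only on $d$.

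*Proof:* Use Lagrange interpolation at $t_i=i\lfloor L/d\rfloor/L$, $i=0,\dots,d$. These nodes lie in $[0,1]$ and are at least $1/(2d)$ apart. ∎

***Proof of Theorem 1:*** Keep $k$ and $\varepsilon$ fixed, and induct on the number of entries, for all $B$ at once. For the empty list take $q=1$ and $\delta=\varepsilon$.

Decreasing $\delta$ or increasing $d$ weakens the assertion, so the types of last entry may be treated separately. Apply the inductive hypothesis to the earlier entries with accuracy $n^{-B-b-1}$. This gives $d\ge1$, $\delta$ and $q$.

*Constant, power or logarithm.* For $j\le n^\delta$ we have $jqs/n\le n^{-\varepsilon}$. The Taylor polynomial of degree $D$ in $jqs/n$ has error $O(n^{k-\varepsilon(D+1)})$. A large fixed $D$ suffices.

*Sum or product.* Add or multiply the two polynomials. By (3), the error is $O(n^{-B-1})$.

*Sine.* Let $P(j)=\sum_{i=0}^d\vartheta_ij^i$ approximate the argument, and put $\chi=c_d\delta/5$. For large $n$, Lemma 1 gives $q'\le n^{\delta/2}$ and numbers $\zeta_i$ with

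$$\vartheta_i(q')^i\equiv\zeta_i\pmod{2\pi},\qquad|\zeta_i|\le n^{-2\chi},\qquad i=1,\dots,d.$$

Let $\delta'=\min(\delta/2,\chi/d)$. For integers $0\le j\le n^{\delta'}$ we have $q'j\le n^\delta$ and

$$\sin P(q'j)=\sin\Big(\vartheta_0+\sum_{i=1}^d\zeta_ij^i\Big),\qquad\Big|\sum_{i=1}^d\zeta_ij^i\Big|\le dn^{-\chi}.$$

Expand the sine about $\vartheta_0$ to degree $\lceil(B+1)/\chi\rceil$. The result is a polynomial in $j$ of bounded degree. It approximates the new entry at time $n-jqq's$ within $O(n^{-B-1})$.

The earlier entries are approximated by the polynomials $P_u(q'j)$. Since $qq'\le n^{\varepsilon-\delta'}$, the assertion holds with $qq'$ and $\delta'$. ∎

***Proof of Theorem 2:*** By (7), the denominator of (5) is binomial with mean at least $C^{-1}\log^3n$. It exceeds half its mean except with probability $\exp(-C^{-1}\log^3n)$.

Condition on inputs for which this holds. By Hoeffding's inequality, $G_n(x;q)$ is within $(\log n)^{-1/4}$ of its conditional mean, except with probability $2\exp(-C^{-1}\log^{3/2}n)$. Clipping changes that mean by $O(1/V_n)$, because

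$$|[y]_V-y|\le y^2/V. \tag{20}$$

Call $q$ *good* if $|u_{n-jq}-u_n|\le1/\log n$ for all $j\le L_n$. Use Hölder continuity, a union bound over $q$, and the Borel–Cantelli lemma. With probability one,

$$\max_{q\text{ good}}|G_n(x;q)-\phi_n^*(x)|=o(\Delta_n). \tag{21}$$

Since $u_n$ is bounded, Theorem 1 with $B=1$ and Lemma 2 show that the progressions in (4) satisfy

$$|u_{n-jqs}-u_n|\le C(jn^{-\delta}+n^{-1}),\qquad j\le n^\delta. \tag{22}$$

First take $\varepsilon=1/4$ and $s=1$. Denote the resulting $q,\delta$ by $q_0,\delta_0$, and let $M_0=\lfloor n^{\delta_0/2}\rfloor$. By (22), for large $n$ all the steps $mq_0$ with $m\le M_0$ are good. By (21), the pair $(q_0,M_0)$ is stable. Hence

$$\hat M\ge M_0,\qquad\hat q\le n/M_0\le n^{1-\delta_0/4}.$$

Now apply (22) with $\varepsilon=\delta_0/8$ and $s=\hat q$. This is permitted because Theorem 1 holds for every $s$ in its range. We obtain $q_1\le n^{\delta_0/8}\le\hat M$ such that $q_1\hat q$ is good. Stability and (21) give

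$$|G_n(x;\hat q)-\phi_n^*(x)|\le\Delta_n+|G_n(x;q_1\hat q)-\phi_n^*(x)|\to0.\qquad∎$$

For Theorem 3 we need an algebraic lemma. Let $\mathbb F$ be the free group on two letters $S,S'$, with lower central series $\mathbb F_1=\mathbb F$, $\mathbb F_{i+1}=[\mathbb F_i,\mathbb F]$. For $M\ge2$, let $\Gamma=\mathbb F/\mathbb F_M$. On both groups, let $\deg$ be the homomorphism to $\mathbb Z$ with $\deg S=\deg S'=1$.

*Lemma 3:* For every $d$ and $M\ge2$, the real group algebra $\mathbb R\Gamma$ contains elements $\Xi,\Xi'$ such that

$$\Xi\,(S-1)^{d+1}=\Xi'(S'-1)^{d+1}=1-\sum_{l=1}^Jc_lg_l, \tag{23}$$

where $c_l\in\mathbb R$, $g_l\in\Gamma$ and $\deg g_l\ge1$.

*Proof:* Let $\Gamma_0$ be the kernel of $\deg$ in $\Gamma$. It is a subgroup of a finitely generated nilpotent group, so it is polycyclic. Hall's theorem ([9]; [15, Ch. 10]) states that the group algebra of a polycyclic group over a field is left and right Noetherian. Thus $\mathbb R\Gamma_0$ is Noetherian.

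Consider the left $\mathbb R\Gamma$-module

$$\mathcal M=\mathbb R\Gamma/\mathbb R\Gamma(S-1)^{d+1}\ \oplus\ \mathbb R\Gamma/\mathbb R\Gamma(S'-1)^{d+1}.$$

Every element of $\Gamma$ has the form $g_0S^j$ with $g_0\in\Gamma_0$ and $j\in\mathbb Z$. Modulo $(S-1)^{d+1}$, each $S^j$ is a linear combination of $1,S,\dots,S^d$. The same holds for $S'$. Hence $\mathcal M$ is finitely generated over $\mathbb R\Gamma_0$, and so it is a Noetherian $\mathbb R\Gamma_0$-module.

Let $v=(1,1)\in\mathcal M$, and let $\mathcal M_j$ be the real span of $\{gv:\deg g\ge j\}$. These are $\mathbb R\Gamma_0$-submodules, and $S\mathcal M_j=\mathcal M_{j+1}$. The chain $\mathcal M_0\subset\mathcal M_{-1}\subset\cdots$ stabilizes, so $\mathcal M_{-j}=\mathcal M_{-j+1}$ for some $j$.

Multiplying by $S^j$ gives $\mathcal M_0=\mathcal M_1$. Therefore $v=\sum_lc_lg_lv$ with all $\deg g_l\ge1$. The two coordinates of this equation give (23). ∎

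***Proof of Theorem 3:***

*Step 1: Polynomial drifts.* The two drifts together are given by a formula of size $2k$. Apply Theorem 1 at time $m$ with $B=a+1$. It gives $d,\delta,q$ and polynomials $P_\alpha,P_\beta,P_\omega,P_\lambda$ for $\theta$, and likewise for $\theta'$. Put $L=\lfloor m^\delta\rfloor$, $\eta=1/L$, and

$$\Omega(t)=m^{-w}P_\omega(Lt),\qquad\Lambda(t)=m^{-w}\big(P_\lambda(Lt)-P_\lambda(0)\big).$$

For large $m$ we have $Lqs\le m^{\nu-\varepsilon}\le m^\nu/2$. By (8), (9) and Lemma 2, the polynomials $\Omega$, $\Lambda$ and $m^{-a}P_\alpha(Lt)$ have coefficients bounded by $C$. Moreover, $|\Omega(0)|\ge1/(2k)$. Thus the map $A_tx=\Omega(t)x-\Lambda(t)$ is invertible for $t$ in a fixed neighborhood of zero.

Define

$$F(t,x)=P_\alpha(Lt)\,\phi\big(m^wA_tx-P_\lambda(0)\big)+P_\beta(Lt).$$

For $|t|\le1$, the function $F(t,\cdot)$ has Lipschitz constant at most $Cm^{a+w}$. For the plant with drift $\theta$, (4) gives

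$$|F(j\eta,x)-\phi^*_{m-jqs}(x)|\le C/m,\qquad0\le j\le L,\quad|x|\le2. \tag{24}$$

Define $A_t'$ and $F'$ from $\theta'$ in the same way.

*Step 2: Two motions.* Put

$$\Psi_S(t,x)=(t+\eta,\ A_{t+\eta}^{-1}A_tx),$$

and define $\Psi_{S'}$ using $A'_t$. Extend this to words $g\in\mathbb F$ by $\Psi_{g_1g_2}=\Psi_{g_2}\circ\Psi_{g_1}$, and let words act on functions by $gF=F\circ\Psi_g$. For each fixed word, $\Psi_g$ is defined when $t$ and $\eta$ are small. It adds $\eta\deg g$ to $t$, is affine in $x$, and does not depend on $\phi$.

The value $A_tx$ is constant along an orbit of $\Psi_S$. Therefore $F(\Psi_S^i(t,x))$ is a polynomial in $i$ of degree at most $d$. The same holds for $F'$ and $S'$, so

$$(S-1)^{d+1}F=0,\qquad(S'-1)^{d+1}F'=0. \tag{25}$$

*Step 3: Commutators.* We use the classical estimate for commutators of maps close to the identity. Regard $\eta$ as a variable. Each $\Psi_g$ is jointly smooth in $\eta,t,x$ and the coefficients of $A_t,A'_t$, and it is the identity at $\eta=0$.

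Let $\mathbb H_i$ be the set of words with $\Psi_g=\mathrm{id}+\eta^iU$ for some smooth $U$. It is a subgroup, and $\mathbb H_1=\mathbb F$. If $\Psi=\mathrm{id}+\eta^iU$ and $\tilde\Psi=\mathrm{id}+\eta\tilde U$, then

$$\Psi\circ\tilde\Psi-\tilde\Psi\circ\Psi=\eta^i(U\circ\tilde\Psi-U)-\eta(\tilde U\circ\Psi-\tilde U).$$

This is $\eta^{i+1}$ times a smooth map. Composing on the right with $(\tilde\Psi\circ\Psi)^{-1}$ shows that $[\mathbb H_i,\mathbb F]\subset\mathbb H_{i+1}$. Hence $\mathbb F_M\subset\mathbb H_M$.

Consequently, if two fixed words $g,g'$ have the same image in $\Gamma$, then $\Psi_g(0,x)$ and $\Psi_{g'}(0,x)$ have the same first coordinate and differ by $O(\eta^M)$. This bound is uniform over $x\in Q$ and the compact set of coefficients found in Step 1. Choose $M\ge2$ with $\delta M\ge a+w+1$. The Lipschitz bound then gives

$$|(gF)(0,x)-(g'F)(0,x)|\le C/m. \tag{26}$$

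*Step 4: Conclusion.* Take (23) for these $d$ and $M$, and represent all its group elements by fixed words. In $\mathbb R\mathbb F$, the element

$$1-\sum_lc_lg_l-\Xi(S-1)^{d+1}$$

is a fixed linear combination of differences $g-g'$ of words with the same image in $\Gamma$. By (25) and (26),

$$\Big|F(0,x)-\sum_lc_lF(\Psi_{g_l}(0,x))\Big|\le C/m.$$

Using $\Xi'$ gives the same inequality for $F'$, with the same $c_l$ and $g_l$.

Write $\Psi_{g_l}(0,x)=(j_l\eta,T_lx)$, where $j_l=\deg g_l\ge1$. Then $|T_lx-x|\le C\eta$ on $Q$, and $j_l\le L$ for large $m$. This proves (11). Now (12) follows from (24) and its counterpart for $F'$. ∎

***Proof of Theorem 4:*** Let $\theta_0\in\Theta^{(n)}$ approximate the true drift within $n^{-a-1}$. Replacing the true drift by $\theta_0$ changes $\phi_i^*$ by at most $C/n$ on $2Q$, for $n/2\le i\le n$. We consider the units whose pair contains $\theta_0$. For large $n$, all times in (14) lie in $[n/2,n]$.

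*Step 1: The kernel.* Our choice of $h$ gives $n^{a+rw}h^r=n^{-\kappa}$ and $n^\nu h^p=n^{2\kappa}$.

For fixed $i$ and $l$, the equation $j_lq_ss=m-i$ has at most $n^\varepsilon$ solutions $s$, because $q_s\le n^\varepsilon$ and the value of $q_s$ determines $s$. Hence

$$\sum_i\int|W_{m,i}(x,u)|\,du\le C,\qquad|W_{m,i}|\le\frac{Cn^\varepsilon}{Nh^p}\le Cn^{-2\gamma-2\varepsilon}. \tag{27}$$

By Taylor's theorem, smoothing $\phi_i^*$ with $K$ at bandwidth $h$ changes it by at most $Cn^{a+rw}h^r$. Since $\kappa<1$, Theorem 3 yields

$$\Big|\sum_i\int W_{m,i}(x,u)\phi_i^*(u)\,du-\phi_m^*(x)\Big|\le Cn^{-\kappa}. \tag{28}$$

*Step 2: The density.* The histogram cells have volume of order $n^{-1/4}$. By Hoeffding's inequality, all cell frequencies are within $n^{-3/8}$ of their means, except with probability at most $n^{-3}$. The bias is $O(n^{-1/(4pk)})$. Outside this exceptional event,

$$\sup_Q|f/\hat f-1|\le Cn^{-1/(8pk)}. \tag{29}$$

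*Step 3: One layer.* Fix a unit, a layer $\ell$, a time $m$ and a grid point $x$. Put

$$D_i=\phi_i^*-\hat\phi_i^{(\ell-1)},\qquad U=1+e_{\ell-1}.$$

Let $\mathcal B_i$ be the event that (29) holds and $\sup_{Q_{\ell-1}}|D_i|\le e_{\ell-1}$. The function $D_i$, the estimate $\hat f$ and the event $\mathcal B_i$ are determined by the observations before time $i$.

By (14) and (28),

$$\hat\phi_m^{(\ell)}(x)-\phi_m^*(x)=O(n^{-\kappa})+\sum_i\xi_i,$$

where

$$\xi_i=\frac{W_{m,i}(x,X_i)}{\hat f(X_i)}[D_i(X_i)+Z_i]_{V^{(\ell)}}-\int W_{m,i}(x,u)D_i(u)\,du.$$

Let $\mu_i$ be the conditional mean of $\xi_i$ given the past. From (20), (27) and (29),

$$\sum_i\mathbf 1_{\mathcal B_i}|\mu_i|\le C\big(n^{-1/(8pk)}e_{\ell-1}+Un^{-\gamma-\varepsilon}\big).$$

By (27), the martingale differences $\mathbf 1_{\mathcal B_i}(\xi_i-\mu_i)$ are bounded by $A=CUn^{-\gamma-\varepsilon}$. Their conditional variances sum to at most $v=CU^2n^{-2\gamma-2\varepsilon}$.

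Freedman's inequality [6] bounds the probability that their sum exceeds $y$ in absolute value by $2\exp\{-y^2/(2v+2Ay)\}$. For $y=Un^{-\gamma-\varepsilon/2}$, this is at most $2\exp(-n^{\varepsilon/2}/C)$.

*Step 4: Induction over the layers.* There are polynomially many units, layers, times and grid points. Thus, with probability at least $1-n^{-2}$, inequality (29) and all the martingale bounds hold together.

On this event, we claim that layer $\ell$ has error at most $e_\ell$ on $Q_\ell$ at all its times. For $\ell=0$ this follows from (3). If it holds for $\ell-1$, all the events $\mathcal B_i$ occur. Extension from the grid adds an error $O(1/n)$, so the error of layer $\ell$ is at most

$$C\big(n^{-\kappa}+n^{-1/(8pk)}e_{\ell-1}+(1+e_{\ell-1})n^{-\gamma-\varepsilon/2}\big).$$

This is $o(e_\ell)$, because $e_\ell\ge\max(n^{-\gamma},n^{-\rho}e_{\ell-1})$ and $\rho=\min\{\gamma,1/(9pk)\}$. The claim follows.

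Since $e_H=n^{-\gamma}$, on $Q_H=(1-1/k)Q$ we obtain

$$\phi_n^*-n^{-\gamma}\le\min_\theta\hat\phi_n^{\theta,\theta_0}\le\hat\phi_n\le\max_{\theta'}\hat\phi_n^{\theta_0,\theta'}\le\phi_n^*+n^{-\gamma}.$$

This proves i).

For ii), choose a strictly increasing sequence $n_k$ such that (16) holds on $\mathcal P_k$ for $n\ge n_k$, with $\varepsilon=\kappa/(4k)$. Use the $k$th network when $n_k\le n<n_{k+1}$. A fixed plant belongs to $\mathcal P_k$ for all large $k$, so the Borel–Cantelli lemma gives (17). ∎

For the lower bounds we use the *two-point inequality* [19, Ch. 2]. Suppose that two laws of the data have Kullback–Leibler divergence at most $D$, and that their target values differ by at least $2y$. Then, for any estimate, the two probabilities of an error of at least $y$ sum to at least $e^{-D}/2$.

***Proof of Theorem 5:*** Put $t=1+w-\nu$ and $d_n=n^{-(a+\kappa_+)/r}\le1$. Let $\psi$ be smooth, supported in $Q$ and equal to one on $Q/2$, with $0\le\psi\le1$. Define

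$$\psi_n(y)=d_n^r\,\psi\big((y+\lambda_n)/d_n\big).$$

Adding $\psi_n$ to $\phi$ changes $\phi_n^*(0)$ by $n^{-\kappa_+}$. The divergence between the two laws of the first $n$ observations is

$$\tfrac12\sum_{i\le n}i^{2a}E\psi_n^2(i^wX_i-\lambda_i).$$

The $i$th term vanishes unless $n^t-i^t\le i^w+1$. If $t>0$, this implies $n^t\le3i^t$, and the mean value theorem then gives $n-i\le Cn^\nu$. If $t=0$, then $w=0$ and $\nu=1$.

In both cases at most $Cn^\nu$ terms are nonzero, and each is at most $Cn^{-2\kappa_+}(d_n/n^w)^p$. The divergence is therefore at most

$$Cn^{(2r+p)(\kappa-\kappa_+)/r}\le C.$$

Choose times $n_1<n_2<\cdots$ as follows. If $t>0$, make the supports of the $\psi_{n_j}$ disjoint. If $t=0$, the bumps are concentric and $d_n\to0$; require $d_{n_{j+1}}<d_{n_j}/2$. In either case their gradients have disjoint supports.

For any $\xi_j\in\{0,1\}$, the partial sums of $\phi_\xi=\sum_j\xi_j\psi_{n_j}$ have uniformly bounded derivatives of orders $0,\dots,r$. They converge locally in $C^{r-1}$, so $\phi_\xi$ satisfies Condition A.

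Let the $\xi_j$ be independent fair bits. Condition on all of them except $\xi_j$ and apply the two-point inequality. The average probability of an error of at least $n_j^{-\kappa_+}/2$ at time $n_j$ is bounded below by a positive constant independent of $j$. The reverse Fatou lemma gives one sequence $\xi$ for which the upper limit is positive. ∎

***Proof of Theorem 6:*** Suppose that the set $\mathcal C$ of tracked values has positive measure. Given the inputs, (18) is normal with variance $\sum_iv_{ni}^2$. Tracking for a single $c$ therefore forces $\sum_iv_{ni}^2\to0$ in probability.

Draw $c$ independently from the law $\mu$ with density $(1-\cos c)/(\pi c^2)$. Its characteristic function is $\max(1-|y|,0)$. For $i\ne j$ we have $|i^\tau-j^\tau|\ge1$. Hence the functions $\cos(ci^\tau)$ are orthogonal in $L_2(\mu)$, with squared norm $1/2$.

It follows that

$$E[\hat\phi_n(x)^2\mid X_1,\dots,X_n]=\tfrac32\sum_iv_{ni}^2,$$

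so $\hat\phi_n(x)\to0$ in joint probability. Tracking on $\mathcal C$ and dominated convergence now imply

$$\int_{\mathcal C}\cos^2(cn^\tau)\,d\mu(c)\to0.$$

By the Riemann–Lebesgue lemma, this integral tends to $\mu(\mathcal C)/2>0$, a contradiction. ∎

***Proof of Theorem 7:*** The risk $\mathcal R_n(c)=E\min\{1,|\hat\phi_n(x)-\beta_n(c)|\}$ is continuous in $c$. Suppose that it tends to zero for every $c$. By Baire's theorem, there is an interval $I\subset(0,1)$ on which $\mathcal R_n\le e^{-7}/20$ for all large $n$.

It suffices to find, for infinitely many $n$, points $c,c'\in I$ with

$$\sum_{i\le n}\big(\beta_i(c)-\beta_i(c')\big)^2\le14,\qquad|\beta_n(c)-\beta_n(c')|\ge\tfrac12. \tag{30}$$

Indeed, the two-point inequality then gives $\mathcal R_n(c)+\mathcal R_n(c')\ge e^{-7}/8$, a contradiction.

For the first family, let $n$ be a large prime. Choose an integer $z$ such that $c=z/n$ and $c'=c+n^{-3}$ lie in $I$. There are three ranges of $i$.

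- For $i<\sqrt n$, the two values differ by at most $\pi i^4n^{-3}\le\pi/n$.
- For $\sqrt n\le i<n$, both $ci$ and $c'i$ are at distance at least $1/(2n)$ from the integers. Both values are therefore at most $n^2/i^6\le1/n$.
- For $i=n$, we have $\beta_n(c)=1$ and $\beta_n(c')\le n^{-2}$.

Thus (30) holds.

For the second family, choose an integer $z$ such that $c=z2^{-n}$ and $c'=(z+1)2^{-n}$ lie in $I$. The difference at time $i$ is at most $\pi2^{i-n}$, and at time $n$ it equals $2$. Since $4\pi^2/3<14$, (30) holds again. ∎
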